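# Balanced Pareto upper confidence bound algorithms: the exact regret with many objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-objective bandit policy should avoid dominated arms and use the Pareto optimal arms evenly. The regret bound of Drugan, Nowé and Manderick for improved Pareto UCB grows linearly with the size of the Pareto front. We give an algorithm whose bound is smaller term by term and does not involve the size of the front. The algorithm is also *balanced*: with probability $1-\delta$ it pulls all Pareto optimal arms equally often, up to one pull. Its worst-case regret, $O(\sqrt{KN\ln(KD/\delta)})$ for $K$ arms, $D$ objectives and $N$ pulls, is optimal among balanced policies. Our main result determines the least regret of balanced policies up to a factor $1+o(1)$, instance by instance, even when $D$ grows like any power of $N$. It holds for fixed $K$, $\delta\le 1/N$, gaps bounded away from zero and means bounded away from one. The answer is a Lai–Robbins formula in which the divergence of the reward law from the front is replaced by the expected divergence of the empirical law. A single algorithm attains it. If the dependence between objectives is limited, no balanced policy does better, even one designed for the instance.**

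## I. Introduction

In a multi-objective multi-armed bandit [1], each of $K$ arms returns a random vector of $D$ objectives, and the Pareto front $I^*$ takes the place of the best arm. A policy with a budget of $N$ pulls has two duties. It should spend little on dominated arms, which is measured by the Pareto projection regret. It should also share its budget evenly over the front.

Drugan, Nowé and Manderick [2] adapted the elimination method of Auer and Ortner [3] to this setting. In their regret bound, an arm with gap $\Delta$ contributes about $(32\ln(N|I^*|D\Delta^2)+64|I^*|)/\Delta$. They assess evenness only by experiments.

If evenness is given up, one can run a scalar algorithm on one objective [4], or commit to the winner of the best separated objective [5]. Xu [6] keeps both duties and obtains logarithmic regret and a Kullback–Leibler unfairness of the optimal order $\ln N/N$. That result needs a stable front and a parameter that is large in terms of the stability margin.

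A related task is to identify the front [7]. For it, Kim, Iyengar and Zeevi [8] give sample and regret bounds that are tight up to logarithmic factors, including a lower bound that contains $\ln D$. Crepon, Garivier and Koolen [9] attain the exact sample complexity as the error probability vanishes. Like the classical regret formulas [10], [11], this exact result fixes the instance first, so the cost of having many objectives disappears in the limit.

Section II defines the regret and balanced policies. In Section III, we remove $|I^*|$ from the bound of [2], add the guarantee of balance, and prove a matching minimax lower bound.

Section IV contains the main result. Let $\mathcal K(P)$ be the Kullback–Leibler divergence from a law $P$ to the laws whose mean is not strictly dominated by the front. Let $\widehat P_{i,n}$ be the empirical law of $n$ rewards of arm $i$. We show that the optimal number of pulls of a suboptimal arm $i$ is asymptotically
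$$n_i^*=\min\{n:\ n\,\mathbb E\,\mathcal K(\widehat P_{i,n})\ge\ln(1/\delta)\},$$
for any shape of the front and uniformly over polynomially many objectives. To our knowledge, no exact regret formula with this uniformity has been published. The lower bound rests on an inequality for conditional expectations that does not depend on the dimension.

The examples in Section V show that the classical formula fails in this range, and that the lower bound needs some restriction on the dependence between objectives. Section VI sums up.

## II. The multi-objective bandit setting

Let $I=\{1,\dots,K\}$ with $K\ge2$. Arm $i$ has a law $P_i$ on $[0,1]^D$ with mean $\mu_i$. We attach to each arm an infinite i.i.d. sequence of rewards, independently across arms, and its $n$-th pull reveals the $n$-th term. The first $n$ terms have empirical law $\widehat P_{i,n}$ and mean $\widehat\mu_i(n)$. The objectives within one reward may be dependent.

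For vectors, $x\le y$ and $x<y$ are meant in every coordinate, and $\mathbf 1=(1,\dots,1)$. Arm $a$ belongs to $I^*$ if no arm $k$ has $\mu_a\le\mu_k$ and $\mu_k\neq\mu_a$.

### A. Regret and balance

For a finite family $V$ of vectors, put
$$g_V(x)=\max\Big\{0,\ \max_{v\in V}\min_d\,(v^d-x^d)\Big\},$$
with $g_\emptyset=0$. Let $V^*=(\mu_a)_{a\in I^*}$. The *gap* of arm $i$ is $\Delta_i=g_{V^*}(\mu_i)$, and we call $i$ *suboptimal* if $\Delta_i>0$. In that case some $j\in I^*$ has $\mu_j\ge\mu_i+\Delta_i\mathbf 1$. If arm $i$ receives $T_i$ of the $N$ pulls, the regret is
$$\mathcal R_N=\sum_i\Delta_i\,\mathbb E T_i .$$

A policy is *$\delta$-balanced* if, on every instance with the given $K$ and $D$,
$$\mathbb P\big(T_a\ge T_k-1\text{ for all }a\in I^*,\ k\in I\big)\ge1-\delta .$$
On this event every Pareto optimal arm has at least $\lfloor N/K\rfloor$ pulls. Our lower bounds use only this weaker consequence.

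### B. Improved Pareto UCB

The algorithm of [2] takes $|I^*|$ as an input. For every $\lambda\ge\sqrt{e/N}$, Theorem 1 of [2] bounds its regret by
$$\sum_{\Delta_i>\lambda}\Big(\Delta_i+\frac{32\ln(N|I^*|D\Delta_i^2)+32+64|I^*|}{\Delta_i}\Big)+\sum_{\Delta_i\le\lambda}\frac{64|I^*|}{\lambda}+N\max_{\Delta_i\le\lambda}\Delta_i. \tag{1}$$
The distance defined in [2] carries an extra factor $\sqrt D$, but the proof there uses $\Delta_i$ as the shift in each objective. We read (1) in that sense. Measuring regret in the Euclidean distance multiplies it by $\sqrt D$ for every policy.

## III. Pareto UCB with an archive

The terms of (1) that are linear in $|I^*|$ pay for the wrong deletion of Pareto optimal arms. We keep the rounds of [2], [3] and make such a deletion harmless. Every lower confidence vector is stored in an archive, so a vector that removes arm $j$ remains available to remove the arms that $j$ dominates. If the archive removes all arms, an error has been detected and the algorithm restarts.

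**Algorithm 1** (archive Pareto UCB, with parameters $N$ and $\delta$). Stop as soon as the budget is used.

1. Make all arms active and empty the archive.
2. In round $t=0,1,\dots$, put $n_t=2^t$ and $w_t=\sqrt{\ln(2DN/(\delta n_t))/(2n_t)}$, and do the following.
   - Cycle $n_t$ times through the active arms. Let $\bar x_{k,t}$ be the mean reward of arm $k$ in this round.
   - Add $\bar x_{k,t}-w_t\mathbf 1$ to the archive for every active $k$.
   - Delete each active $i$ such that $\bar x_{i,t}+w_t\mathbf 1<v$ for some archived $v$.
   - If no arm is left, return to Step 1.

The width $w_t$ is needed only in completed rounds, where $n_t\le N$.

**Theoretical analysis.** The following bound holds for every budget and every instance.

*Theorem 1:* For $0<\delta\le1/10$, Algorithm 1 is $\delta$-balanced, also when it is stopped early. Every suboptimal arm satisfies
$$\mathbb ET_i\le\frac{28H_i}{\Delta_i^2},\qquad H_i=\max\Big\{1,\ \ln\frac{ND\Delta_i^2}{2\delta}\Big\}. \tag{2}$$
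Moreover, $\mathcal R_N\le57\sqrt{KN\ln(KD/\delta)}$.

*Proof:* Call the period between restarts a run, and condition on the history before a run. Whether a round will be completed is known at its start. In a completed round $t$, Hoeffding's inequality [12] gives each of the events
$$\bar x_{k,t}\not\le\mu_k+w_t\mathbf 1,\qquad \bar x_{k,t}\not\ge\mu_k-w_t\mathbf 1 \tag{3}$$
a conditional probability of at most $De^{-2n_tw_t^2}=\delta n_t/(2N)$. The numbers $n_t$, summed over active arms and completed rounds, total at most $N$. So with probability at least $1-\delta$, no event (3) occurs in the run.

In that case the deletion of an arm $a$ implies $\mu_a<\mu_k$ for some $k$. Hence every arm of $I^*$ takes part in every cycle, and there is no restart. This proves balance. It also shows that the expected number of runs is at most $1/(1-\delta)$.

Fix a suboptimal arm $i$ and an arm $j$ with $\mu_j\ge\mu_i+\Delta_i\mathbf 1$. Let $c=3+2\sqrt2$, and let $t$ be the first index with $n_t\ge cH_i/\Delta_i^2$. Then $n_t<2cH_i/\Delta_i^2$. If $n_t>N$, (2) is trivial. Otherwise $c>4$ gives $\ln(2DN/(\delta n_t))<H_i$, and therefore
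$$(2+\sqrt2)\,w_t<\Delta_i .$$
Suppose that round $t$ is completed with $i$ active. There are two cases.

*Case (a): arm $j$ is active in round $t$.* By Hoeffding's inequality for $2n_t$ independent terms, $\bar x_{j,t}-\bar x_{i,t}\ge(\Delta_i-\sqrt2w_t)\mathbf 1$ except with probability $\delta n_t/(2N)$. The vector archived by $j$ then deletes $i$.

*Case (b): arm $j$ was deleted earlier.* The second event of (3) occurs for $j$ before round $t$ with probability at most $\sum_{s<t}\delta n_s/(2N)\le\delta n_t/(2N)$. If it does not occur, the vector $v$ that deleted $j$ satisfies $v>\mu_j$. Except with a further probability $\delta n_t/(2N)$,
$$\bar x_{i,t}+w_t\mathbf 1\le\mu_i+2w_t\mathbf 1<\mu_j<v,$$
and $i$ is deleted.

The case is determined before round $t$, so $i$ survives this round with probability at most $\delta n_t/N$. It has fewer than $2n_t$ pulls by the end of the round. Each run therefore costs at most $(2+\delta)n_t$ pulls of $i$ in expectation, and
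$$\mathbb ET_i\le\frac{2+\delta}{1-\delta}\cdot\frac{2cH_i}{\Delta_i^2}\le\frac{28H_i}{\Delta_i^2}.$$

Finally, take $\lambda=\sqrt{K\ln(KD/\delta)/N}$. Arms with $\Delta_i\le\lambda$ cost at most $N\lambda$ together. The function $x\mapsto x^{-1}\ln(NDx^2/(2\delta))$ decreases on $[\lambda,\infty)$, and its logarithmic factor at $\lambda$ lies between $2$ and $2\ln(KD/\delta)$. The other arms thus cost at most $56K\ln(KD/\delta)/\lambda=56N\lambda$. ■

**Discussion.** With $\delta=1/50$, Theorem 1 gives, for all $\lambda\ge\sqrt{e/N}$,
$$\mathcal R_N\le\sum_{\Delta_i>\lambda}\frac{28\ln(ND\Delta_i^2)+91}{\Delta_i}+N\max_{\Delta_i\le\lambda}\Delta_i .$$
This improves (1) even when $|I^*|=1$. If half of the arms are optimal and the others have gap $K/\sqrt N$, then (1) has order $K\sqrt N$, whereas our bound has order $\sqrt{KN\ln(KD)}$.

### A. A matching minimax lower bound

*Theorem 2:* Let $N\ge K$ and $\delta\le1/50$. Every $\delta$-balanced policy has, on some instance,
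$$\mathcal R_N\ge\tfrac1{1500}\min\big\{N,\sqrt{KN\ln(KD/\delta)}\big\}.$$

*Proof:* We use a mixture likelihood ratio, as is usual in sparse detection [13]. Put
$$k=K-1,\quad n=\lfloor N/K\rfloor,\quad \ell=\frac{5\delta}k\le\frac1{10},\quad \Delta=\min\Big\{\frac18,\frac1{16}\sqrt{\frac{\ln(D/\ell)}n}\Big\}.$$
Arm $K$ always returns $(\frac12+\Delta)\mathbf 1$. Each other arm has independent Bernoulli objectives and is chosen independently to be *plain* or *raised*, with probability $\frac12$ each. A plain arm has all means equal to $\frac12$. In a raised arm, one uniformly chosen objective has mean $\frac12+2\Delta$ instead. Raised arms are Pareto optimal, and plain arms have gap at least $\Delta$.

The likelihood ratio of raised to plain, for $n$ rewards, is $\Gamma=D^{-1}\sum_d\Gamma_d$. Under the plain law, the $\Gamma_d$ are independent products of $n$ factors $1\pm4\Delta$. Both $\mathbb E\Gamma_d^2$ and $\mathbb E\Gamma_d^{-1}$ are at most
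$$u=(1-16\Delta^2)^{-n}\le e^{32n\Delta^2}\le(D/\ell)^{1/8}.$$
So $\mathbb E\Gamma=1$, $\operatorname{Var}\Gamma\le u/D$ and, by convexity, $\mathbb E\Gamma^{-1}\le u$. The inequalities of Chebyshev and Markov give
$$\mathbb P(\Gamma<\ell\mid\text{plain})\le\min\Big\{\frac{u}{D(1-\ell)^2},\ \ell u\Big\}\le\frac{u\sqrt{\ell/D}}{1-\ell}<0.47 .$$

Call an arm *short* if it has fewer than $n$ pulls. By balance, some raised arm is short with probability at most $\delta$. Let $E_i$ be the event that $i$ is short and no other raised arm is short. It involves arm $i$ only through its first $n$ rewards, so
$$\mathbb P(E_i,\ i\text{ raised})\ge\ell\,\big(\mathbb P(E_i,\ i\text{ plain})-0.235\big).$$
The events on the left are disjoint and have total probability at most $\delta$. Also, $\mathbb P(i\text{ plain and short})\le\mathbb P(E_i,\ i\text{ plain})+\delta$. The expected number of short plain arms is therefore at most $\delta/\ell+0.235k+\delta k\le0.455k$.

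There are $k/2$ plain arms on average, so the average regret is at least $0.045\,kn\Delta$. The claim follows from $k\ge K/2$, $n\ge N/(2K)$ and $\ln(D/\ell)\ge\frac12\ln(KD/\delta)$. ■

## IV. The exact regret of balanced policies

Write $L=\ln(1/\delta)$. Fix $K$ and an integer $r\ge2$. We use three conditions.

- **(C1)** $e^{-N^{1/3}}\le\delta\le1/N$ and $D\le\delta^{-r}$.
- **(C2)** All means are at most $1-1/r$, and all positive gaps are at least $1/r$.
- **(C3)** The reward of each arm has a hidden state with at most $r$ values. Given this state, the objectives split into independent blocks of size at most $r$. The partition is fixed for each arm.

Asymptotic notation refers to $N\to\infty$ and is uniform over all $D$, $\delta$ and instances that satisfy the conditions in force. Constants may depend on $K$ and $r$.

Condition (C3) covers independent objectives with arbitrary laws, objectives coupled through a common operating state, and every law with $D\le r$. Pareto optimal arms may be arbitrarily close to each other, or tied. The algorithm will not need to know $r$, the states or the blocks.

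### A. The divergence to the Pareto front

Let $V$ be a family of at most $K$ vectors in $(-\infty,1)^D$. For a law $P$ on $[0,1]^D$, define
$$\mathcal K_V(P)=\inf\{\mathrm{KL}(P,Q):\ Q\text{ is a law on }[0,1]^D,\ g_V(\operatorname{mean}Q)=0\}.$$
This can only increase when vectors are added to $V$.

We have $g_V(x)=0$ exactly when some map $\phi:V\to\{1,\dots,D\}$ satisfies $x^{\phi(v)}\ge v^{\phi(v)}$ for all $v$. We call such a map a *witness* for $x$. For any map $\phi$ and any probability vector $b$ on $\{0\}\cup V$, put
$$W_{\phi,b}(x)=b_0+\sum_{v\in V}b_v\,\frac{1-x^{\phi(v)}}{1-v^{\phi(v)}} .$$
Let $[x]$ denote the point mass at $x$.

The next lemma adapts two known tools. Part (a) is the duality of Honda and Takemura [14], studied for vectors in [15]. Part (b) is the counting argument of Ordentlich and Cover [16].

*Lemma 1:*

(a) $\mathcal K_V(P)=\min_\phi\max_b\mathbb E_P\ln W_{\phi,b}$. For an optimal pair, with $W=W_{\phi,b}$, there is $q\ge0$ such that $W^{-1}P+q[\mathbf 1]$ is a probability law whose mean has witness $\phi$.

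(b) If $g_V(\operatorname{mean}P)=0$, the empirical law $\widehat P_n$ of $n$ draws from $P$ satisfies $\mathbb E\exp(n\mathcal K_V(\widehat P_n))\le(n+1)^K$.

*Proof:* (a) If $\phi$ is a witness for the mean of $Q$, then $\mathbb E_QW_{\phi,b}\le1$ for all $b$. Jensen's inequality then gives $\mathbb E_P\ln W_{\phi,b}\le\mathrm{KL}(P,Q)$.

Conversely, fix $\phi$. A maximising $b$ exists by upper semicontinuity. Its value is nonnegative, so $W=W_{\phi,b}>0$ almost surely. The one-sided derivative towards any $b'$, computed by monotone convergence, gives $\mathbb E_P[W_{\phi,b'}/W]\le1$. Take for $b'$ the vertices of the simplex. The vertex $0$ shows that $q=1-\mathbb E_PW^{-1}\ge0$. The other vertices show that $\phi$ is a witness for the mean of $Q=W^{-1}P+q[\mathbf 1]$. Since $Q\ge W^{-1}P$, we have $\mathrm{KL}(P,Q)\le\mathbb E_P\ln W$.

(b) Let $\phi$ be a witness for the mean of $P$. For the $t$-th draw, write $W_{\phi,b}(X_t)=\sum_ub_uY_t^u$, where $Y_t^u\ge0$ and $\mathbb EY_t^u\le1$. Expanding the product and using independence over $t$,
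$$\mathbb E\max_b\prod_{t\le n}W_{\phi,b}(X_t)\le\sum_{u_1,\dots,u_n}\max_b\prod_{t\le n}b_{u_t}.$$
Sequences with the same symbol counts share a maximiser, so together they contribute at most $1$. There are at most $(n+1)^K$ vectors of counts. ■

With many objectives, $\mathcal K_V(\widehat P_n)$ need not be close to $\mathcal K_V(P)$. It is nevertheless concentrated, and its mean is almost increasing in $n$, at rates that do not involve $D$.

*Lemma 2:* Suppose that all coordinates in $V$ are at most $1-1/r$. Let $P$ have mean $\mu$, and put $\kappa(n)=\mathbb E\mathcal K_V(\widehat P_n)$.

(a) $2g_V(\mu)^2\le\mathcal K_V(P)\le r\,g_V(\mu)$.

(b) Lowering the coordinates in $V$ by at most $s$ lowers $\mathcal K_V(P)$ by at most $rs$.

(c) For $n\ge2$,
$$\mathbb P\big(|\mathcal K_V(\widehat P_n)-\kappa(n)|>n^{-1/4}\big)\le2\exp\Big(-\frac{2\sqrt n}{(1+\ln(rn))^2}\Big).$$

(d) For $K+1<n\le n'$, $\kappa(n)\le\kappa(n')+\omega(n)$, where $\omega$ depends only on $K$ and $r$, and $\omega(n)\to0$.

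*Proof:* (a) The left inequality follows from Pinsker's inequality, since the coordinate means of two laws differ by at most their total variation distance. For the right one, choose $\phi$ with $\mu^{\phi(v)}\ge v^{\phi(v)}-g_V(\mu)$ for all $v$. Then $\mathbb E_PW_{\phi,b}\le1+rg_V(\mu)$ for all $b$, and Jensen's inequality applies.

(b) Each $W_{\phi,b}$ is divided by at most $1+rs$.

(c) Change one draw, and replace any given $W_{\phi,b}\le r$ by $(1-\frac1n)W_{\phi,b}+\frac1n$, which has the same form. The sum of logarithms loses at most $1$ on the unchanged draws and at most $\ln(rn)$ on the changed one. So $n\mathcal K_V(\widehat P_n)$ changes by at most $1+\ln(rn)$. The bounded differences inequality gives the claim.

(d) Given $b$, put $b'_v=\lceil(n-K-1)b_v\rceil/n$ for $v\in V$, and give the remaining weight to $b'_0$. Then $b'\ge(1-\frac{K+1}n)b$ and $b'_0\ge\frac1n$. At most $(n+1)^K$ vectors $b'$ arise, and each $\ln W_{\phi,b'}$ takes values in $[-\ln n,\ln r]$.

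Condition on $\widehat P_{n'}$ and fix a map $\phi$ that is optimal for it. The first $n$ draws are a sample without replacement from the $n'$ draws, so Hoeffding's bound on moment generating functions applies [12, Section 6]. It gives
$$\mathbb E\max_{b'}\big(\mathbb E_{\widehat P_n}-\mathbb E_{\widehat P_{n'}}\big)\ln W_{\phi,b'}\le\ln(rn)\sqrt{\frac{K\ln(n+1)}{2n}} .$$
Using this $\phi$ in Lemma 1(a) for $\widehat P_n$ proves (d), with $\omega(n)$ equal to the right side minus $\ln(1-\frac{K+1}n)$. ■

Under (C2), write $\mathcal K=\mathcal K_{V^*}$. For a suboptimal arm, define
$$\kappa_i(n)=\mathbb E\mathcal K(\widehat P_{i,n}),\qquad n_i^*=\min\{n:\ n\kappa_i(n)\ge L\}.$$
We have $g_{V^*}(\widehat\mu_i(n))\ge\Delta_i-\max_d(\widehat\mu_i^d(n)-\mu_i^d)$, and the maximum has expectation at most $\sqrt{\ln D/(2n)}$. Lemma 2(a) and Jensen's inequality give
$$(\sqrt{2n}\,\Delta_i-\sqrt{\ln D})_+^2\le n\kappa_i(n)\le rn .$$
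Under (C1) and (C2) it follows that
$$\frac Lr\le n_i^*\le\Big\lceil\frac{(\sqrt L+\sqrt{\ln D})^2}{2\Delta_i^2}\Big\rceil\le c_1L \tag{4}$$
for a constant $c_1$.

### B. Screened Pareto UCB

To stop near $n_i^*$, a policy must estimate the front accurately while arm $i$ still has few pulls. A short initial sample cannot reveal the front when $D$ is large. It can, however, sort the arms by one objective, which places every arm after those that dominate it by a clear margin. This presorting comes from the computation of maxima of vectors [17]. Our two passes follow the guess-and-verify scheme of [18].

Put
$$\Lambda=\ln\frac{8KD}\delta,\quad m=\lceil\Lambda^2\rceil,\quad m_0=\lceil\sqrt L\rceil,\quad\tau=\sqrt{\frac\Lambda{2m}},\quad h=\ln\big(4K(m+1)^{K+1}\big).$$
Let $v_a=\widehat\mu_a(m)-\tau\mathbf 1$. For a set $A$ of arms, let
$$G_i(n,A)=n\,\mathcal K_{(v_a)_{a\in A}}(\widehat P_{i,n}).$$
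By Lemma 1, this statistic is the minimum of at most $D^K$ concave maximisations in at most $K$ variables.

**Algorithm 2** (screened Pareto UCB).

1. Pull each arm $m_0$ times. Order the arms by decreasing $\widehat\mu_i^1(m_0)$, and set $A=\emptyset$.
2. Take each arm $i$ in this order. Pull it while its count $n$ satisfies $n<m$ and $G_i(n,A)<\sqrt L$. If it reaches $m$ pulls, add it to $A$. Otherwise *postpone* it.
3. Take each postponed arm $i$ in turn. Pull it while $n<m$ and $G_i(n,A)<L+h$. If it reaches $m$ pulls, add it to $A$. Otherwise *discard* it.
4. Run Algorithm 1 on $A$, with parameters $N$ and $\delta/2$, until the total budget is used.

**Theoretical analysis.** The upper bound allows any dependence between the objectives.

*Theorem 3:* (a) If $\delta\le1/N$ and $Km\le N$, Algorithm 2 is $\delta$-balanced. On every instance, each suboptimal arm satisfies
$$\mathbb ET_i\le m+1+28\Delta_i^{-2}\max\{1,\ln(ND\Delta_i^2/\delta)\}.$$

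(b) Under (C1) and (C2), each suboptimal arm satisfies $\mathbb ET_i\le(1+o(1))\,n_i^*$.

*Proof:* (a) Let $\mathcal E$ be the event that $\mu_a-2\tau\mathbf 1\le v_a\le\mu_a$ for all arms. It fails with probability at most $2KDe^{-\Lambda}=\delta/4$.

Fix $a\in I^*$ and condition on the reward sequences of the other arms. If $v_k\le\mu_k$ for all $k\ne a$, Lemma 1(b) applies to $P_a$ and the family $(v_k)_{k\ne a}$. Every statistic that the algorithm computes for $a$ is at most $G_a(n,I\setminus\{a\})$. Markov's inequality and a union bound over $a$ and $n\le m$ give
$$\mathbb P(\mathcal E\text{ holds and the statistic of some }a\in I^*\text{ reaches }y)\le K(m+1)^{K+1}e^{-y}. \tag{5}$$
Taking $y=L+h$, we find that $I^*\subseteq A$ after Step 3 with probability at least $1-\delta/2$.

At that point the arms of $A$ have exactly $m$ pulls, and the others have fewer. If $I^*\subseteq A$, restricting the instance to $A$ changes neither the front nor the gaps. Theorem 1 then gives balance and bounds the pulls in Step 4. The event $I^*\not\subseteq A$ adds at most $N\delta/2\le1$ expected pulls.

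(b) Under (C1), we have $L^2\le m=O(L^2)$, $\tau=o(1)$ and $h=O(\ln L)$, and $Km\le N$ for large $N$. Fix $\xi\in(0,1)$ and put $n=\lceil(1+\xi)n_i^*\rceil$. By (4), $m_0\le n<m$ for large $N$.

Each of the following events fails with probability $O(L^{-3})$.

1. The event $\mathcal E$ holds and no arm of $I^*$ is postponed. This follows from (5) with $y=\sqrt L$.
2. The estimate $\widehat\mu_i^1(n)$ and all estimates $\widehat\mu_a^1(m_0)$ are within $L^{-1/8}$ of their expectations. This follows from Hoeffding's inequality.
3. $\mathcal K(\widehat P_{i,n})\ge L/n_i^*-\omega(n_i^*)-n^{-1/4}$. This follows from Lemma 2(c) and (d).

Assume that all three hold and that $N$ is large. By the third event and (4), $\mathcal K(\widehat P_{i,n})\ge1/(2c_1)$. By Lemma 2(a), some $a\in I^*$ therefore has $\mu_a\ge\widehat\mu_i(n)+c_2\mathbf 1$, where $c_2=1/(2c_1r)$.

By the second event, $a$ precedes $i$ in the order. By the first, $a$ is in $A$ when $i$ is treated in Step 2. Lemma 2(a) gives
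$$G_i(n,A)\ge2n(c_2-2\tau)^2\ge\sqrt L ,$$
so $i$ is postponed with at most $n$ pulls.

In Step 3 we have $A\supseteq I^*$. Lemma 2(b) and the third event give
$$G_i(n,A)\ge n\big(\mathcal K(\widehat P_{i,n})-2r\tau\big)\ge(1+\xi)L-o(L)\ge L+h .$$
So $i$ is discarded with at most $n$ pulls.

The event that $i$ is not discarded within $n$ pulls thus has probability $O(L^{-3})$, and it is determined before Step 4. Given any history of Steps 1–3 with $I^*\subseteq A$, the expected total number of pulls of $i$ is at most $m+O(L)$ by Theorem 1. Hence
$$\mathbb ET_i\le n+O(L^{-3})\,(m+O(L))+N\delta/2=(1+\xi)n_i^*+O(1).$$
Since $\xi$ is arbitrary, (b) follows. ■

**Discussion.** Take $\delta=1/N$. Under (C1) and (C2), Theorem 3 and (4) give
$$\mathcal R_N\le(1+o(1))\sum_{\Delta_i>0}\frac{(\sqrt{\ln N}+\sqrt{\ln D})^2}{2\Delta_i}. \tag{6}$$
This is asymptotically smaller than the logarithmic term of (1) by a factor between 32 and 64. Adding arms to the front can only increase $\mathcal K$, and so can only decrease $n_i^*$. In this regime a large front makes suboptimal arms easier to reject.

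### B. A lower bound for each instance

The usual change of measure fixes one alternative law in advance and yields only $L/\mathcal K(P_i)$. We instead choose the alternative from the sample, using the few objectives in which arm $i$ happened to look good. The next lemma shows that conditioning on a few variables selected in this way cannot make a likely event negligible, however many variables there are. The choice of a pattern of maximal weight in its proof is borrowed from work on the sunflower lemma [19].

*Lemma 3:* For every integer $s\ge0$ and every $\theta\in(0,1)$ there is $\eta=\eta(s,\theta)\in(0,1)$ with the following property. Let $Y^1,\dots,Y^p$ be independent random variables with finitely many values, where $p$ is arbitrary, and write $Y^S=(Y^j)_{j\in S}$. Then every random variable $f$ with values in $[0,1]$ satisfies
$$\mathbb E\big[f\cdot\mathbb I\{\mathbb E[f\mid Y^S]\le\eta\text{ for some }S\text{ with }|S|\le s\}\big]\le\theta .$$

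*Proof:* We use induction on $s$. For $s=0$, take $\eta=\theta$. For $s\ge1$, put
$$\eta'=\eta(s-1,\theta/2),\qquad\gamma=2^{s+3}/\eta',\qquad\eta=\min\{\eta'/4,\ \theta/(2\gamma^s)\}.$$
A *pattern* of size $|S|$ is an assignment $Y^S=y$ of positive probability, which we also regard as an event. Let $\mathcal B$ be the set of patterns $B$ of size $s$ such that $\mathbb E[f\mid B]\le\eta$, while $\mathbb E[f\mid C]>\eta'$ for every proper subpattern $C$.

On the event in the lemma, either a member of $\mathcal B$ occurs, or a pattern of size less than $s$ with conditional mean at most $\eta'$ occurs. By induction, the expectation in the lemma is at most $\theta/2+\eta\sum_{B\in\mathcal B}\mathbb P(B)$. It remains to show that this sum is at most $\gamma^s$.

For a pattern $C$, let $M(C)$ be the sum of $\mathbb P(B\mid C)$ over the members of $\mathcal B$ that extend $C$. Suppose that $M(\emptyset)>\gamma^s$, and choose $C$ to maximise $\gamma^{|C|}M(C)$. Patterns of size $s$ have $M(\cdot)\le1$, so $|C|<s$ and $M:=M(C)>0$. Thus $C$ is a proper subpattern of a member of $\mathcal B$, and $\mathbb E[f\mid C]>\eta'$. By maximality, $M(C')\le M/\gamma$ for every proper extension $C'$ of $C$.

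Condition on $C$, and let $U$ count the members of $\mathcal B$ that extend $C$ and occur. Its mean is $M$. Two such patterns $B,B'$ are independent if they share no index outside $C$, and they are disjoint events if they disagree somewhere. In all other cases, including $B=B'$, their common part is one of at most $2^s$ subpatterns $C'$ of $B$ that properly extend $C$. Then $\mathbb P(B\cap B'\mid C)=\mathbb P(B\mid C)\,\mathbb P(B'\mid C')$. Summing over these pairs gives
$$\operatorname{Var}(U\mid C)\le2^sM^2/\gamma .$$
By Chebyshev's inequality,
$$\mathbb E[f\mid C]\le\mathbb P(U<M/2\mid C)+\frac2M\,\mathbb E[fU\mid C]\le\frac{2^{s+2}}\gamma+2\eta\le\eta',$$
which is a contradiction. ■

*Theorem 4:* Assume (C1)–(C3) and fix $\xi\in(0,1)$. Uniformly over $\delta$-balanced policies, every suboptimal arm satisfies
$$\mathbb P\big(T_i\le(1-\xi)n_i^*\big)=o(1).$$
Consequently,
$$\inf_{\pi\ \delta\text{-balanced}}\mathcal R_N(\pi)=(1+o(1))\sum_{\Delta_i>0}\Delta_i\,n_i^*, \tag{7}$$
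where the infimum is taken separately for each instance. Algorithm 2 attains (7) on all these instances.

*Proof:* Put $n=\lfloor(1-\xi)n_i^*\rfloor\le n_i^*-1$. By Lemma 2(d) and the minimality of $n_i^*$, we have $\kappa_i(n)\le L/(n_i^*-1)+o(1)$. By Lemma 2(c) and (4), with probability $1-o(1)$,
$$n\,\mathcal K(\widehat P_{i,n})\le(1-\xi/2)L. \tag{8}$$

*Step 1: the policy as a test.* Keep the laws of the other arms fixed. Let $f(x_1,\dots,x_n)$ be the probability that $T_i\le n$ when the first $n$ rewards of arm $i$ are $x_1,\dots,x_n$. This function does not depend on the law of arm $i$. Replace $f$ by its average over all permutations of its arguments, which preserves its expectation under every i.i.d. law.

For large $N$ we have $n<\lfloor N/K\rfloor$. Balance therefore implies
$$\mathbb E_{Q^n}f\le\delta\quad\text{whenever the law }Q\text{ makes arm }i\text{ Pareto optimal.} \tag{9}$$
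Fix $\theta\in(0,1/2)$ and suppose that $\mathbb E_{P_i^n}f\ge2\theta$. We contradict (9) for all $N$ above a threshold that depends only on $K,r,\xi,\theta$.

*Step 2: choosing a sample.* Choose $\rho\in(0,1)$ with $-c_1\ln(1-\rho)\le\xi/4$, and an integer $R>r/\rho$. Cut $[0,1]$ into $R$ intervals of equal length. Let $Z=(Z_1,\dots,Z_n)$ be the hidden states of the rewards $X_1,\dots,X_n$ of arm $i$. For each block $j$, let $Y^j$ record the interval containing $X_t^d$, for all $t\le n$ and all $d$ in the block.

Given $Z$, the variables $Y^j$ are independent. Apply Lemma 3 conditionally on $Z$, with $\eta=\eta(K,\theta)$. Since $\mathbb Ef\ge2\theta$ and $f\le1$, the event
$$\mathbb E[f\mid Z,Y^S]>\eta\quad\text{for every set }S\text{ of at most }K\text{ blocks} \tag{10}$$
has probability at least $\theta$. For large $N$ we can thus fix an outcome $(z_t,x_t)_{t\le n}$ that satisfies (8) and (10), and whose value of $(Z,Y)$ has positive probability.

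*Step 3: building the alternative.* Apply Lemma 1(a) to the empirical law of this outcome, obtaining $\phi$, $W$ and $q$. Let $S$ be the set of blocks that meet the range of $\phi$, so that $|S|\le K$. From now on $S$ is fixed.

The *cell* of a pair $(z,x)$ consists of $z$ and the intervals containing $x^d$, for $d$ in the blocks of $S$. There are at most $J=rR^{Kr}$ cells. Let $\sigma_t$ be the cell of $(z_t,x_t)$, and let $P_i(\cdot\mid\sigma)$ be the law of a reward given its cell. Define
$$Q=(1-\rho)\Big(\frac1n\sum_{t\le n}\frac{P_i(\cdot\mid\sigma_t)}{W(x_t)}+q[\mathbf 1]\Big)+\rho[\mathbf 1].$$
The law in parentheses is the law from Lemma 1(a), with each $[x_t]$ replaced by $P_i(\cdot\mid\sigma_t)$. For $v\in V^*$ and $d=\phi(v)$, its mean in objective $d$ is at least $v^d-1/R$. By (C2), the mean of $Q$ in this objective is at least
$$v^d+\rho/r-1/R>v^d .$$
The mean of every other arm is at most some $v\in V^*$. Hence $Q$ makes arm $i$ Pareto optimal.

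*Step 4: the error under the alternative.* Let $p(\sigma)$ be the frequency of the cell $\sigma$ among $\sigma_1,\dots,\sigma_n$. Put $w(\sigma)=\frac1n\sum_{t:\sigma_t=\sigma}1/W(x_t)$. Jensen's inequality within each cell and (8) give
$$n\sum_\sigma p(\sigma)\ln\frac{p(\sigma)}{w(\sigma)}\le\sum_t\ln W(x_t)\le(1-\xi/2)L .$$
The sequence $(\sigma_t)$ has at least $(n+1)^{-J}\prod_\sigma p(\sigma)^{-np(\sigma)}$ distinct rearrangements [20, Theorem 11.1.3].

For each rearrangement $(\sigma'_t)$, the expansion of $Q^n$ contains the law $\bigotimes_tP_i(\cdot\mid\sigma'_t)$ with weight $(1-\rho)^n\prod_\sigma w(\sigma)^{np(\sigma)}$. Under this law $f$ has mean greater than $\eta$, by (10) and the symmetry of $f$. Since $n\le c_1L$,
$$\mathbb E_{Q^n}f\ge\eta\,(n+1)^{-J}(1-\rho)^ne^{-(1-\xi/2)L}\ge\delta\cdot\eta\,(c_1L+1)^{-J}e^{\xi L/4}.$$
The numbers $\eta$ and $J$ do not depend on $D$ or $N$, and $L\ge\ln N$. So the right side exceeds $\delta$ for large $N$, contradicting (9).

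Thus $\mathbb P(T_i\le n)=o(1)$. As $\xi$ is arbitrary, $\mathbb ET_i\ge(1-o(1))n_i^*$. Together with Theorem 3 this proves (7). ■

## V. Examples

Both examples have two arms and $\delta=1/N$.

*Example 1 (the number of objectives changes the leading constant):* Arm 1 always returns $p\mathbf 1$, where $p=\frac12+\Delta<1$. Arm 2 returns $D=\lfloor N^\alpha\rfloor$ independent fair bits, with $\alpha>0$ fixed. Writing $\mathrm{kl}$ for the Bernoulli divergence,
$$\mathcal K(\widehat P_{2,n})=\mathrm{kl}\big(\min\{p,\max_d\widehat\mu_2^d(n)\},\ p\big).$$
Let $x\in(\frac12,p)$ solve $\mathrm{kl}(x,\frac12)=\alpha\,\mathrm{kl}(x,p)$, and put $\bar n=\ln N/\mathrm{kl}(x,p)$.

One objective has empirical mean at least $x$ with probability $\exp(-n\,\mathrm{kl}(x,\frac12)+O(\ln(n+1)))$. Fix $\xi\in(0,1)$. With probability tending to one, the largest empirical mean is at least $x$ when $n\le(1-\xi)\bar n$, and below $x$ when $n\ge(1+\xi)\bar n$. Hence $n_2^*=(1+o(1))\bar n$.

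As $\Delta\to0$, we have $\mathrm{kl}(x,p)\sim2\Delta^2/(1+\sqrt\alpha)^2$. By Theorem 4, the constant in (6) therefore cannot be lowered for balanced policies. The classical formula would predict $\ln N/\mathrm{kl}(\frac12,p)$ pulls. For $D=N$ and small gaps, the true optimum is about four times as large.

*Example 2 (Theorem 4 fails without (C3)):* Let $r\ge4$, and let $M$ be the largest even integer not exceeding $rL$. Index the objectives by the subsets of $\{1,\dots,M\}$ of size $M/2$. Arm 2 draws a uniform point of $\{1,\dots,M\}$ and returns its membership indicators. Arm 1 always returns $\frac34\mathbf 1$.

Conditions (C1) and (C2) hold for large $N$. After at most $M/2$ draws of arm 2, some objective has empirical mean $1$. So $n_2^*>M/2$.

We use the following result of [21]. One can test whether a law on $M+1$ symbols equals a given law or is at total variation distance at least $1/5$ from it, with both error probabilities at most $\delta/2$, from $O(\sqrt{ML}+L)$ draws. The implied constant is absolute. We apply it to $P_2$, treating all rewards outside its support as one symbol.

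Consider the policy that pulls arm 1 $m$ times and runs this test on arm 2. If $v_1\ge0.7\cdot\mathbf 1$ and the test accepts, it gives the remaining budget to arm 1. Otherwise it equalises the two counts.

On any instance where $\mu_1\ge0.7\cdot\mathbf 1$ and arm 2 is Pareto optimal, the law of arm 2 is at distance at least $1/5$ from $P_2$. Also, $v_1\le\mu_1$ except with probability $\delta/4$. So the policy is $\delta$-balanced. On the present instance, its expected number of pulls of arm 2 is at most an absolute constant times $\sqrt r\,L$. For large $r$ this is a small fraction of $n_2^*$.

## VI. Conclusions

The size of the Pareto front can be removed from the regret bound of improved Pareto UCB, while the whole front is kept and sampled evenly. The resulting worst-case regret is optimal among balanced policies, up to an absolute constant, for all $K$, $D$ and $N\ge K$ when $\delta\le1/50$.

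Under (C1)–(C3), formula (7) gives the exact leading term of the optimal regret on each instance, uniformly over polynomially many objectives, and screened Pareto UCB attains it. This exact result is asymptotic, and it assumes a fixed number of arms and gaps bounded away from zero. For arbitrary dependence between many objectives the upper bound remains valid, but Example 2 shows that the optimum can then be smaller. Determining it remains open.
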